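\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\Av}{\mathop{\rm Av}\nolimits}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\TT}{\mathfrak T}
\newcommand{\we}{w_{\rm e}}
\newcommand{\wv}{w_{\rm v}}

\begin{document}

\title{Spin glasses on Bethe lattices: the large connectivity expansion to all orders at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider Ising spin glasses in zero field on random lattices with fixed or Poissonian connectivity $z$. The couplings are symmetric and have finite moments of every order. We prove that at each fixed temperature $0<T<1$, where the Sherrington--Kirkpatrick limit has full replica symmetry breaking, the free energy has an asymptotic expansion in integer powers of $1/z$ to all orders. At every order the overlaps of four or more replicas can be eliminated. What remains is an explicit functional of a single Parisi function, given by a finite sum over trees. For large $z$ this functional is strictly convex, and its minimizer has continuous replica symmetry breaking and depends smoothly on $1/z$. We do not claim that the series converges, or that the estimates are uniform as $T\to0$.
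\end{abstract}

\section{Introduction}

Spin glasses on sparse random lattices \cite{VB,MP} lie between the Sherrington--Kirkpatrick (SK) model and short range models, and they share their structure with many random optimization problems. Their cavity fields are not Gaussian, so the Parisi function of the SK model is replaced by infinitely many multiple overlaps. The resulting equations have no known explicit solution in the spin glass phase.

One way around this difficulty is to expand in the inverse of the connectivity $z$. Goldschmidt and De Dominicis \cite{GD} computed the $1/z$ term with one step of replica symmetry breaking. Parisi and Tria \cite{PT} went to two steps, for fixed and for fluctuating connectivity. They argued from their data that the expansion is sound if it starts from the exact Parisi solution. Boschi and Parisi \cite{BP} later evaluated the $1/z$ term with infinitely many steps.

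On the rigorous side, the SK model is known to give the leading term \cite{GT,DMS}. At finite $z$ there are interpolation bounds \cite{FL,FLT,PaT} and variational formulas \cite{CP}, and the M\'ezard--Parisi formula has recently been proved for Poissonian connectivity \cite{Pa2,OA}. This formula is an infimum over hierarchical distributions of unbounded depth, and it does not say how the optimum depends on $z$.

The existence of the higher terms is not obvious. From the second order on, the displacement of the order parameter contributes to the free energy. The Parisi solution is marginally stable, and perturbing a marginal saddle point can produce fractional powers or logarithms. In this paper we prove that this does not happen. For both lattices, in zero field and at every fixed positive temperature below the SK critical point, the expansion exists to all orders, and a variational problem for one function generates all its coefficients.

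The proof has three parts. First, the overlaps of four or more replicas are not marginal. They can be eliminated by completing a square, which leaves a sum over trees and gives a lower bound. Second, the Parisi functional is uniformly convex in the $L^2$ norm of the \emph{primitive} of the Parisi function, and every tree has a bounded Hessian in the same norm. This lets us follow the minimizer as a function of $1/z$. Third, the formal solution is a signed combination of spin distributions, so it cannot be used as a trial state. We approximate it by true distributions, alternating the cavity iteration with a random change of the levels of the hierarchy, which corrects the marginal direction.

The main inputs are Panchenko's ultrametricity theorem \cite{Pa} and Lopatto's description of the SK Parisi measure \cite{Lo}. The M\'ezard--Parisi formula is not used.

Section 2 defines the models and states the results. Section 3 eliminates the multiple overlaps and proves the lower bound. Section 4 solves the stationarity equations, proves the upper bound and writes out the first coefficients. After the conclusions, an appendix proves three auxiliary lemmas, all of which adapt known arguments.

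\section{The large connectivity expansion}

\subsection{Random lattices with fixed and fluctuating connectivity}

Each of $N$ sites receives an independent number of half-edges, distributed as $D$. For fixed connectivity $D=z$. For fluctuating connectivity $D$ is Poissonian with mean $z$. The half-edges are paired uniformly at random, and one is dropped if their number is odd.

The couplings are independent copies of a symmetric variable $J$ with $\E J^2=1$ and all moments finite. We study
\begin{equation}
p_N=\frac1N\,\E\ln\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt z}\sum_{(ij)}J_{ij}\sigma_i\sigma_j\Big),
\end{equation}
which is $-\beta$ times the free energy density. By the usual concentration and coupling arguments, $p_N$ changes by $o(1)$ if the lattice is replaced by a uniform $z$-regular graph or by an Erd\H os--R\'enyi graph, respectively.

Put
\[
\e=1/z,\qquad L=\beta^2,\qquad \theta=\tanh(\beta J/\sqrt z),\qquad c_r=z\,\E\theta^r .
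\]
The letter $r$ always denotes a positive even integer. By Taylor's formula each $c_r$ has an asymptotic series in integer powers of $\e$, starting with $\beta^r\E J^r\e^{r/2-1}$. Also $c_2\le L$. Writing $\Av$ for the uniform average over Ising variables, we have $p_N=p^{\rm para}+\varphi_N+o(1)$, where
\[
p^{\rm para}=\ln2+\frac z2\,\E\ln\cosh\frac{\beta J}{\sqrt z},\qquad
\varphi_N=\frac1N\,\E\ln\Av_\sigma\prod_{(ij)}(1+\theta_{ij}\sigma_i\sigma_j).
\]
The term $p^{\rm para}$ has an asymptotic series in $\e$, so the problem concerns $\varphi_N$.

\subsection{The expression of the free energy}

Let $\mathcal D$ be the set of distribution functions $\alpha$ of probability measures on $[0,L]$. The variable $t\in[0,L]$ stands for $c_2$ times the overlap.

Let $T$ be a tree on $\{1,\dots,n\}$ with degrees $d_i$. Give each edge a parameter $\theta_{ij}$ near $0$ and each vertex a parameter $\lambda_i$ near $1$. Let $\Psi=\Psi^T(t,x)$, $x\in\mathbb R^n$, solve the Parisi equation
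\begin{equation}\label{pde}
\begin{split}
&\partial_t\Psi+\frac12\sum_i\lambda_i\big(\partial_i^2\Psi+\alpha(t)(\partial_i\Psi)^2\big)=0,\\
&\Psi(L,x)=\ln\Av_\sigma\prod_{(ij)\in T}(1+\theta_{ij}\sigma_i\sigma_j)\prod_i e^{\sigma_ix_i-\lambda_iL/2}.
\end{split}
\end{equation}
If $\alpha=1$ on $[t,L]$, then $\Psi(t,x)$ is given by the second line with $t$ in place of $L$.

We define one operation for the edges and one for the vertices:
\[
\we[g]=\sum_{r\ge4}\frac{c_r}{r!}\,\partial_\theta^rg\Big|_{\theta=0},\qquad
\wv[g]=\Lambda(\partial_\lambda)g\Big|_{\lambda=1},\qquad
\Lambda(\xi)=e^{-\xi}\,\E(1+\e\xi)^D .
\]
For fluctuating connectivity $\Lambda=1$. For fixed connectivity $\Lambda(\xi)=\exp(-\e\xi^2/2+\e^2\xi^3/3-\cdots)$. Given functions $g^T(\theta,\lambda)$, we apply these operations to all the parameters and set
\begin{equation}
\TT[g]=\sum_{n\ge1}\frac1{n!}\sum_{T\text{ on }\{1,\dots,n\}}\wv^{\otimes n}\,\we^{\otimes(n-1)}\Big[g^T\prod_i\lambda_i^{d_i}\Big].
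\end{equation}
This is a formal power series in $\e$. Each edge costs at least one power of $\e$, so the coefficient of $\e^k$ is a finite sum over trees with at most $k$ edges.

Define functionals $\cF_k$ on $\mathcal D$ by
\begin{equation}\label{eff}
\sum_{k\ge0}\e^k\cF_k(\alpha)=\TT[\Psi(0,0)]+\frac1{4c_2}\int t^2\,d\alpha(t).
\end{equation}
We fix an order $K\ge1$ and write $\cF^\e=\sum_{k\le K}\e^k\cF_k$. Note that $\ln2+L/4+\cF_0$ is the Parisi functional, whose minimum is the SK value \cite{Ta}.

The following results hold for both lattices, under the assumptions on $J$ made above.

\begin{theorem}\label{T1}
There are smooth functions $p^{(0)},p^{(1)},\dots$ on $(1,\infty)$, with $p^{(0)}$ the SK value, such that for every $\beta>1$, every $K$ and all $z\ge z_0$,
\[
\limsup_{N\to\infty}\Big|p_N-\sum_{k=0}^K\frac{p^{(k)}(\beta)}{z^k}\Big|\le\frac{C}{z^{K+1}} .
\]
The constants $C,z_0$ depend on $K$, on the law of $J$ and, locally uniformly, on $\beta$. The same estimate holds after one differentiation in $\beta$. Hence the energy and the entropy also have complete expansions.
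\end{theorem}

\begin{theorem}\label{T2}
Fix $\beta>1$ and $K$. For all small $\e$ the following hold.

(i) $\cF^\e$ is strictly convex on $\mathcal D$. Its minimizer is $\alpha_\e(t)=a_\e(t/\tau_\e)$ for $t<\tau_\e$ and $\alpha_\e(t)=1$ for $t\ge\tau_\e$, where
\[
0<\tau_\e<L,\qquad a_\e(0)=0,\qquad a_\e'>0\text{ on }[0,1],\qquad a_\e(1)<1 .
\]
The pair $(\tau_\e,a_\e)\in\mathbb R\times C^1[0,1]$ and the minimum value are $C^\infty$ functions of $\e$ in a neighbourhood of $0$.

(ii) With $z=1/\e$,
\[
\limsup_{N\to\infty}\big|\varphi_N-\min_{\mathcal D}\cF^\e\big|\le C\e^{K+1}.
\]
\end{theorem}

\subsection{Notation and regularity}

From now on $z$ is large, and $a\simeq b$ means $|a-b|\le C\e^{K+1}$. Outside Section \ref{appB}, constants depend only on $\beta$, $K$, the law of $J$, the tree and the number of replicas involved.

Replacing $J$ by $J\,1_{|J|\le z^{1/4}}$ changes $p_N$, $p^{\rm para}$ and each $c_r$ by less than any power of $\e$. We may therefore assume $|\theta|\le1/8$.

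For a given tree, every contraction of an index $i$ carries a factor $\lambda_i$. For example, $|\nabla\Psi|^2=\sum_i\lambda_i(\partial_i\Psi)^2$. Let $X_t$ be the diffusion with $X_0=0$ and space-time generator
\[
\mathcal A=\partial_t+\tfrac12\nabla\cdot\nabla+\alpha\nabla\Psi\cdot\nabla ,
\]
and let $P_{s,t}$ be its transition operator.

In the next lemma $\alpha$ is any measurable function with $|\alpha|\le2$, $|\theta_{ij}|\le1/2$, and the $\lambda_i$ range over a compact subset of $(0,\infty)$. Call a function of $(x,\theta,\lambda,\alpha)$ \emph{regular} if it is smooth and bounded with all its derivatives, where each derivative in a direction $\delta$ of $\alpha$ contributes a factor $\|\delta\|_{L^1}$ to the bound.

\begin{lemma}\label{reg}
$\Psi(0,0)$ and $\nabla\Psi(t,\cdot)$ are regular, and so is $P_{s,t}g$ for regular $g$. The bounds are uniform in the times, and these functions and their derivatives are Lipschitz in the times. If $\Pi$ is a polynomial in the spatial derivatives of $\Psi$ of positive order, there are polynomials $\Pi_0,\Pi_1$ of the same kind such that
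\begin{equation}\label{ito}
\frac d{dt}\E\Pi(t,X_t)=\E\Pi_0(t,X_t)+\alpha(t)\,\E\Pi_1(t,X_t).
\end{equation}
\end{lemma}

The proof is in Section \ref{appA}.

\section{Elimination of the multiple overlaps}

\subsection{The cavity functional}

A \emph{system} consists of a countable set $A$ of states, a random probability $G$ on $A$, and an independent random function $s:A\to[-2,2]$, called the spin. We write $\langle\cdot\rangle$ for the average over independent replicas $a^1,a^2,\dots$ drawn from $G$, and $\|f\|^2=\E\langle f^2\rangle$. The multiple overlaps are
\[
q_r(a^1,\dots,a^r)=\E\, s(a^1)\cdots s(a^r).
\]
With independent copies $s_j,\theta_j$ of $s,\theta$, let
\[
\mathsf S=\E\ln\Big\langle\Av_\sigma\prod_{j\le D}(1+\theta_j\sigma s_j)\Big\rangle,\qquad
\mathsf B=\E\ln\langle1+\theta s_1s_2\rangle .
\]
The cavity functional is
\begin{equation}\label{cav}
\mathsf P=\mathsf S-\frac z2\mathsf B=\mathsf S+\sum_{r\ge2}\frac{c_r}{2r}\|q_r\|^2 .
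\end{equation}
The terms with $r>2K+2$ add up to $O(\e^{K+1})$.

We also need Ruelle's cascades. Take $0=t_0<\dots<t_k\le L$ and $0<m_1<\dots<m_k<1$. Let $\alpha=m_j$ on $[t_{j-1},t_j)$ and $\alpha=1$ on $[t_k,L]$. The \emph{cascade} $\alpha$ is the set $A=\mathbb N^k$ with the Ruelle weights $G$ of parameters $m_j$. Put $t(a,b)=t_j$ when the longest common initial segment of $a$ and $b$ has length $j$. Then $t(a^1,a^2)$ has distribution function $\alpha$. The array $(t(a^l,a^{l'}))$ is the \emph{shape} of the replicas.

A \emph{mark} is a random sequence $\omega=(\omega_0,\dots,\omega_k)$, with law $P$. We attach a copy $\omega(a)$ to each state, independently of $G$, by branching along the tree $\mathbb N^k$. Two copies with $t(a,b)=t_j$ share $\omega_0,\dots,\omega_j$ and are conditionally independent afterwards. For a function $Y(\omega)$ put $Y_k=Y$ and
\[
Y_{j-1}=\frac1{m_j}\ln\E\big[e^{m_jY_j}\,\big|\,\omega_0,\dots,\omega_{j-1}\big],\qquad
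\mathcal E_P(Y)=\E Y_0,\qquad
\frac{dP^Y}{dP}=\prod_je^{m_j(Y_j-Y_{j-1})}.
\]
All the $Y$ used below have exponential moments of every order. The first two of the following facts are standard \cite[Sections 2.3 and 4.1]{Pa}. The third follows at once from the recursion.
\begin{itemize}
\item[(R1)] $\E\ln\langle e^{Y(\omega(a))}\rangle=\mathcal E_P(Y)$.
\item[(R2)] Draw replicas with weights proportional to $G(a)e^{Y(\omega(a))}$. Their shape and marks have the same joint law as for replicas drawn from $G$ with marks of law $P^Y$. In particular the law of the shape is unchanged.
\item[(R3)] $\mathcal E_P(Y+Y')=\mathcal E_P(Y)+\mathcal E_{P^Y}(Y')$ and $P^{Y+Y'}=(P^Y)^{Y'}$. For a sum of functions of independent marks, $\mathcal E$ is additive and the tilted marks remain independent.
\end{itemize}
A \emph{hierarchical spin} is a function $s(\omega)\in[-2,2]$. Its multiple overlaps depend only on the shape.

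\begin{lemma}\label{bounds}
Fix $z$.

(a) $\limsup_N\varphi_N\le\mathsf P$ for every hierarchical spin on every cascade.

(b) There is a sequence of systems, with $A$ finite and $s=\pm1$, such that $\liminf_N\varphi_N\ge\lim\mathsf P$. Along this sequence, for all $n\ge2$ and $p\ge1$,
\begin{equation}\label{GG}
n\,\E\langle f\,q_2(a^1,a^{n+1})^p\rangle-\E\langle f\rangle\,\E\langle q_2^p\rangle-\sum_{l=2}^n\E\langle f\,q_2(a^1,a^l)^p\rangle\longrightarrow0,
\end{equation}
uniformly over all functions $f(a^1,\dots,a^n)$ with $|f|\le1$.
\end{lemma}

The proof is in Section \ref{appB}.

\subsection{Sums over replicas}

For a positive weight $V(a,\sigma)$, let $\langle\cdot\rangle_V$ be the average over replicas $(a^l,\sigma^l)$ drawn with probability proportional to $G(a)V(a,\sigma)$. We consider functionals $\mathsf F(V)$ of two kinds: $\mathsf F_0(V)=\ln\langle\Av_\sigma V\rangle$, and $\langle\Phi\rangle_V$ with $\Phi$ a bounded function of $n$ replicas.

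For a bounded symmetric function $y$ on $A^r$ and a set $I$ of $r$ replicas, write $y^I=y((a^l)_{l\in I})\prod_{l\in I}\sigma^l$. Define
\begin{equation}\label{Ldef}
\begin{split}
\cL_r(y)\mathsf F_0&=-\frac1r\langle y^{\{1,\dots,r\}}\rangle_V,\\
\cL_r(y)\langle\Phi\rangle_V&=\sum_{\substack{I\subset\{1,\dots,n\}\\|I|\le r}}\binom{-n}{r-|I|}\big\langle\Phi\;y^{I\cup\{n+1,\dots,n+r-|I|\}}\big\rangle_V .
\end{split}
\end{equation}
Expanding $\ln(1+\theta\langle\sigma s\rangle_V)$ and $(1+\theta\langle\sigma s\rangle_V)^{-n}$ shows that
\begin{equation}\label{coef}
\cL_r(q_r)\mathsf F(V)\ \text{ is the coefficient of $\theta^r$ in }\ \E_s\mathsf F\big(V\cdot(1+\theta\sigma s)\big).
\end{equation}
Hence these operators commute when their arguments are multiple overlaps of spins. If $A$ is finite they commute for all symmetric arguments, since by polarization these are linear combinations of tensor powers.

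Let $g(a)$ be a centred Gaussian field with covariance $\lambda c_2q_2(a,b)$, and put
\[
V_\lambda(a,\sigma)=e^{\sigma g(a)-\E g(a)^2/2},\qquad \cN_\lambda\mathsf F(V)=\E_g\mathsf F(VV_\lambda).
\]
As a process in $\lambda$, the weight solves $dV_\lambda=V_\lambda\sigma\,dg$. It\^o's formula therefore gives
\begin{equation}\label{heat}
\partial_\lambda\cN_\lambda=c_2\,\cN_\lambda\cL_2(q_2).
\end{equation}

For a family $y=(y_r)_{4\le r\le2K+2}$, put $\cL(y)=\sum_rc_r\cL_r(y_r)$. Let $f$ be a function on $A^r$. Evaluating at $V=1$, and keeping $\wv$ through order $\e^K$, define
\begin{align*}
\cS(y)&=\wv\sum_{d\le K}\frac{\lambda^d}{d!}\,\E\,\cN_\lambda\cL(y)^d\,\mathsf F_0,\\
\cM_r(y;f)&=\wv\sum_{d\le K}\frac{\lambda^{d+1}}{d!}\,\E\,\cN_\lambda\cL(y)^d\langle f\sigma^1\cdots\sigma^r\rangle_V,\\
\cP(y)&=\cS(y)+\frac{c_2}4\|q_2\|^2+\sum_{r\ge4}\frac{c_r}{2r}\|y_r\|^2 .
\end{align*}
These are polynomials in $y$, and they depend on the system only through $G$ and $q_2$.

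By (\ref{Ldef}) and (\ref{heat}), every term of $\cS$ and $\cM_r$, except $\E\mathsf F_0(V_1)$, is a bounded multiple of some $\E\langle\Phi\rangle_{V_1}$. Here $\Phi$ is a product of Ising variables, overlaps $q_2$, factors $c_{r'}y_{r'}$ and, in $\cM_r$, the function $f$. Moreover $\Av_\sigma V_1\ge e^{-2L}$ and $V_1$ has bounded moments. So for every $h(a^1,\dots,a^n)\ge0$,
\begin{equation}\label{dom}
\E\langle h\rangle_{V_1}\le C\,\E\langle h\rangle .
\end{equation}

Let $D^*=z-1$ for fixed connectivity and $D^*=D$ for fluctuating connectivity.

\begin{lemma}\label{edge}
For every system, $\mathsf P\simeq\cP(q)$. For a hierarchical spin, a function $f$ of the shape of $r$ replicas, and $V=\prod_{j\le D^*}(1+\theta_j\sigma s_j)$,
\[
\E\langle f\sigma^1\cdots\sigma^r\rangle_V=\cM_r(q;f)+O\big(\e^{K+1}\E\langle|f|\rangle\big).
\]
\end{lemma}

\begin{proof}
This is an Edgeworth expansion, obtained by Lindeberg's telescoping. Let $\cU\mathsf F(V)=\E_{\theta,s}\mathsf F(V\cdot(1+\theta\sigma s))$. The operators $\cU$ and $\cN_u$ are commuting averages. Put $\cX_2=c_2\cL_2(q_2)$ and $\cX=\sum_{r\ge2}c_r\cL_r(q_r)$. By (\ref{coef}) and (\ref{heat}), on each of our functionals we have the expansions
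\[
\cU\sim1+\e\cX,\qquad \cN_\e\sim e^{\e\cX_2}
\]
to any order in $\e$, with remainders uniform in $V$.

Let $R(u)$ be the expansion of $e^{-u\cX_2}(1+\e\cX)^{u/\e}$ through order $\e^{K+1}$. It is a polynomial in $u$, $\e$ and the commuting $\cL_r(q_r)$, and $R(0)=1$. By construction,
\[
\cU R(u)\mathsf F=\cN_\e R(u+\e)\mathsf F+O\big((1+u)^C\e^{K+2}\big).
\]
Take $u=j\e$, apply $\cU^{d-j-1}\cN_{j\e}$, and sum over $j<d$. This gives
\[
\cU^d\mathsf F=\cN_{d\e}R(d\e)\mathsf F+O\big((1+d\e)^{C+1}\e^{K+1}\big).
\]

Now expand $\cN_uR(u)\mathsf F$ around $u=1$ through order $2K+1$, and average over $d=D$. Since $\E|D\e-1|^j=O(\e^{j/2})$ for all $j$, the error is $O(\e^{K+1})$. What remains is $\cN_1$ applied to the expansion of
\[
e^{-\cX_2}\,\E(1+\e\cX)^D\,\mathsf F=\Lambda(\cX)\,e^{\cX-\cX_2}\,\mathsf F .
\]
By (\ref{heat}), $\partial_\lambda$ acts on $\cN_\lambda e^{\lambda(\cX-\cX_2)}$ as multiplication by $\cX$. Taking $\mathsf F=\mathsf F_0$, we get $\mathsf S\simeq\cS(q)$, and hence $\mathsf P\simeq\cP(q)$.

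The same computation applies to $D^*$, because
\[
\E(1+\e\xi)^{D^*}=\partial_\xi\,\E(1+\e\xi)^D=\wv[\lambda e^{\lambda\xi}].
\]
When $\mathsf F=\langle f\sigma^1\cdots\sigma^r\rangle_V$, every remainder above contains the factor $f$. Its bound is therefore multiplied by $\E\langle|f|\rangle_{V'}$, where $V'$ is a product of spin factors and Gaussian factors. By (R2) this equals $\E\langle|f|\rangle$.
\end{proof}

\subsection{Sums over trees}

Let $\alpha\in\mathcal D$. Let $\mathbf t=(t_{ll'})_{l\ne l'\le r}$ be a symmetric array in $[0,L]$ that is ultrametric, meaning $t_{ll''}\ge\min(t_{ll'},t_{l'l''})$. Take branching copies $X^1,\dots,X^r$ of the diffusion of the tree $T$, where $X^l$ and $X^{l'}$ separate at time $t_{ll'}$. Set
\begin{equation}\label{qstar}
Q_r^{T,i}(\mathbf t)=\E\prod_{l\le r}\partial_i\Psi^T(L,X_L^l),\qquad
q_r^*(\alpha;\mathbf t)=\TT\Big[\sum_i\lambda_iQ_r^{T,i}(\mathbf t)\Big],
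\end{equation}
with the series kept through order $\e^K$.

For a given binary branching pattern, $Q_r^{T,i}$ is built from $\partial_i\Psi(L,\cdot)$ by products and operators $P_{s,t}$. By Lemma \ref{reg}, $q_r^*$ is bounded and Lipschitz in $\alpha\in L^1$. It is also Lipschitz in $\mathbf t$ on each of the finitely many closed sets of arrays compatible with one pattern. The constants are uniform in $\e$ and $\alpha$.

\begin{lemma}\label{trees}
On a cascade $\alpha$, take $q_2(a,b)=t(a,b)/c_2$ and evaluate $q_r^*$ at the shape. Then, for every function $f$ of the shape of $r\ge2$ replicas,
\[
\cP(q^*)\simeq\cF^\e(\alpha),\qquad
\cM_r(q^*;f)=\E\langle fq_r^*\rangle+O\big(\e^{K+1}\E\langle|f|\rangle\big).
\]
\end{lemma}

\begin{proof}
All coefficients are uniformly bounded, and in the second statement they are $O(\E\langle|f|\rangle)$. It therefore suffices to prove both statements as identities of formal series, without truncation.

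A tree $T$ with a root $i$ defines a hierarchical spin. Take as mark a Brownian path $x$ in $\mathbb R^n$, with variances $\lambda_jt$, observed at $t_0,\dots,t_k$. Let $Y^T=\Psi^T(t_k,x_{t_k})$. By the Cole--Hopf formula, $\mathcal E_P(Y^T)=\Psi^T(0,0)$, and the tilted law is that of $X$. The spin is $\partial_i\Psi^T(t_k,X_{t_k})$. Since $\partial_i\Psi^T(t,X_t)$ is a martingale, its multiple overlaps are the $Q_r^{T,i}$.

Removing the root leaves rooted trees $T_1,\dots,T_d$, with spins $s_1,\dots,s_d$. Summing over their Ising variables gives
\[
e^{Y^T}=\Big(\prod_je^{Y^{T_j}}\Big)\Av_\sigma V,\qquad V=V_{\lambda_i}\prod_{j\le d}(1+\theta_j\sigma s_j).
\]
By (R1)--(R3), with the $s_j$ now independent and carrying their tilted laws,
\begin{equation}\label{site}
\Psi^T(0,0)-\sum_j\Psi^{T_j}(0,0)=\E\mathsf F_0(V),\qquad
\E\langle fQ_r^{T,i}\rangle=\E\langle f\sigma^1\cdots\sigma^r\rangle_V .
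\end{equation}
In the same way, cutting an edge of parameter $\theta$ leaves two rooted trees, and
\begin{equation}\label{bond}
\Psi^T(0,0)-\Psi^{T_1}(0,0)-\Psi^{T_2}(0,0)=\E\ln\langle1+\theta s_1s_2\rangle .
\end{equation}

Write $\nu[g]=\TT[\sum_i\lambda_ig^{T,i}]$. The factor $\lambda_i$ accounts for one more edge at the root. Decomposing labelled trees at a vertex or at an edge gives
\[
\TT\Big[\sum_ig^{T,i}\Big]=\wv\sum_{d\ge0}\frac{\lambda^d}{d!}(\we\otimes\nu)^{\otimes d}g,\qquad
\TT\Big[\sum_{e\in T}g^{T,e}\Big]=\frac12(\we\otimes\nu\otimes\nu)g .
\]
By (\ref{coef}), each $\we\otimes\nu$ acts on the right sides of (\ref{site}) as $\cL(q^*)$. The subtracted terms in (\ref{site}) and (\ref{bond}) do not depend on the removed edges, so $\we$ annihilates them.

The second identity in (\ref{site}), multiplied by $\lambda_i$, now gives the formula for $\cM_r$. The other two identities give
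\[
\cS(q^*)=\TT[n\Psi(0,0)],\qquad -\sum_{r\ge4}\frac{c_r}{2r}\|q_r^*\|^2=\TT[(n-1)\Psi(0,0)],
\]
where $n$ is the number of vertices. Subtracting, and using $c_2^2\|q_2\|^2=\int t^2d\alpha$, we obtain (\ref{eff}).
\end{proof}

\subsection{The lower bound}\label{lower}

We prove that
\begin{equation}\label{LB}
\liminf_N\varphi_N\ge\inf_{\mathcal D}\cF^\e-C\e^{K+1}.
\end{equation}

Fix $z$ and take the systems of Lemma \ref{bounds}(b). Along a subsequence, the array $t_{ll'}=c_2q_2(a^l,a^{l'})$ converges in law, jointly with the multiple overlaps. Let $\alpha$ be the limiting distribution function of $t_{12}$. The limit satisfies the Ghirlanda--Guerra identities. By \cite[Theorems 2.13--2.17]{Pa} it is nonnegative and ultrametric, and off the diagonal it is the limit in law of the shapes of any cascades $\alpha^{(j)}\to\alpha$. We choose these cascades with top level $t_k=c_2$, so that all the arrays have the same diagonal.

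Extend $q_r^*(\alpha;\cdot)$ to a continuous symmetric function of all arrays, with the same bound. Put
\[
y_r^*=q_r^*(\alpha;(t_{ll'})),\qquad \eta_r=q_r-y_r^*\qquad(4\le r\le2K+2).
\]
These functions are bounded uniformly in $z$.

\emph{Step 1: completing the square.} Expand $\cP(y^*+\eta)$ in $\eta$. The operators commute, so the linear part of $\cS$ is $\simeq-\sum_r(c_r/r)\cM_r(y^*;\eta_r)$. By (\ref{dom}) and the Cauchy--Schwarz inequality, the terms of $\cS$ of degree two or more are bounded by
\[
C\Big(\sum_{r\ge4}c_r\|\eta_r\|\Big)^2\le C'\e\sum_{r\ge4}c_r\|\eta_r\|^2 .
\]
For small $\e$ they are dominated by the positive term $\sum_r(c_r/2r)\|\eta_r\|^2$ of $\cP$. With Lemma \ref{edge} this gives
\begin{equation}\label{square}
\mathsf P\ge\cP(y^*)+\sum_{r\ge4}\frac{c_r}r\,\mathcal R_r(\eta_r)-C\e^{K+1},\qquad
\mathcal R_r(f)=\E\langle fy_r^*\rangle-\cM_r(y^*;f).
\end{equation}

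\emph{Step 2: reduction to overlaps.} In each term of $\cS$ and $\cM_r$, replace the normalization $\langle\Av_\sigma V_1\rangle$ by its empirical mean over $M$ additional replicas. Both are at least $e^{-2L}$, so the error is $O(M^{-1/2})$, uniformly over systems. After this replacement the Gaussian average is a continuous function of the overlaps.

Hence, for every $\delta>0$, there are continuous functions $h_0,h_r$ of finitely many overlaps such that
\begin{equation}\label{approx}
|\cP(y^*)-\E\langle h_0\rangle|\le\delta,\qquad |\mathcal R_r(f)-\E\langle fh_r\rangle|\le\delta\|f\|_\infty .
\end{equation}
These bounds hold both for our systems and for the cascades $\alpha^{(j)}$. On these cascades, $y_r^*-q_r^*(\alpha^{(j)};\cdot)$ tends to zero uniformly. Lemma \ref{trees} then shows that $\lim\cP(y^*)\simeq\cF^\e(\alpha)$.

\emph{Step 3: the linear term.} We work in the limit law, with $f=\eta_r(a^1,\dots,a^r)$. Let $\mathbf t^n$ be the array of the first $n\ge r$ replicas. By (\ref{GG}), the conditional law of each $t_{l,n+1}$ given $(f,\mathbf t^n)$ depends only on $\mathbf t^n$.

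By ultrametricity these marginals determine the joint conditional law, as in \cite[Theorem 2.13]{Pa}. Indeed, after a monotone discretization of the overlaps, the vector $(t_{l,n+1})_{l\le n}$ is determined by its maximum $u$ and an index $l$ attaining it. This event is $\{t_{l,n+1}\ge u\}$ with disjoint events $\{t_{l',n+1}>u\}$ removed. There is one such event for each class of the relation $t>u$ among the replicas $l'$ with $t_{ll'}\ge u$.

By induction on $n$, $f$ is independent of the whole array given $\mathbf t^r$. So $\E fh_r=\E\bar fh_r$, where $\bar f=\E[f\,|\,\mathbf t^r]$. Choose a continuous function $\tilde f(\mathbf t^r)$, with the same bound as $f$, such that $\E|(\tilde f-\bar f)h_r|\le\delta$. The number $\E\tilde fh_r$ is the limit of the corresponding averages on the cascades $\alpha^{(j)}$. By (\ref{approx}) and Lemma \ref{trees} it is $O(\delta+\e^{K+1})$.

Letting $\delta\to0$, we get $\limsup|\mathcal R_r(\eta_r)|\le C\e^{K+1}$. Together with (\ref{square}) and Step 2, this proves (\ref{LB}).

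\section{The solution of the stationarity equations}

For each tree put
\[
\Gamma_j(t)=\E|\nabla^j\Psi|^2(t,X_t)\quad(j=1,2,3),\qquad \Theta(t)=\E\,{\rm tr}(\nabla^2\Psi)^3(t,X_t).
\]
Differentiating (\ref{pde}) gives $\mathcal A\nabla\Psi=0$ and $\mathcal A\nabla^2\Psi=-\alpha(\nabla^2\Psi)^2$. Since $\Psi$ is even in $x$,
\begin{equation}\label{Gam}
\Gamma_1'=\Gamma_2,\qquad\Gamma_2'=\Gamma_3-2\alpha\Theta,\qquad\Gamma_1(0)=\Gamma_3(0)=0 .
\end{equation}
Let $\Gamma_j^\e$, $\Theta^\e$ and $b_\e$ be the series $\TT[\Gamma_j]$, $\TT[\Theta]$ and $1/c_2$, kept through order $\e^K$. The relations (\ref{Gam}) hold for them by linearity, and $q_2^*(\alpha;t)=\Gamma_1^\e(t)$.

\subsection{Convexity}

Let $\delta$ be a difference of two elements of $\mathcal D$, and let $\Delta(t)=\int_t^L\delta$. A dot denotes the derivative with respect to $\alpha$ in the direction $\delta$. From $\mathcal A\dot\Psi=-\frac12\delta|\nabla\Psi|^2$ we get
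\begin{equation}\label{first}
\dot\cF^\e=\frac12\int_0^L\delta\,(\Gamma_1^\e-b_\e t)\,dt=\frac12\int_0^L\Delta\,(\Gamma_2^\e-b_\e)\,dt .
\end{equation}

\begin{lemma}\label{convex}
Along every segment in $\mathcal D$ we have $|\ddot\cF_k|\le C\|\Delta\|_{L^2}^2$ for $k\le K$, and $\ddot\cF_0\ge c\|\Delta\|_{L^2}^2$ with $c>0$. Hence $\cF^\e$ is strictly convex for small $|\e|$.
\end{lemma}

\begin{proof}
Since $\mathcal A|\nabla\Psi|^2=|\nabla^2\Psi|^2$,
\[
2\dot\Psi(t,\cdot)=\Delta(t)|\nabla\Psi|^2+\int_t^L\Delta(s)\,P_{t,s}|\nabla^2\Psi|^2\,ds .
\]
Thus all spatial derivatives of $\dot\Psi(t,\cdot)$ are $O(|\Delta(t)|+\|\Delta\|_{L^1})$. With $U_s=P_{s,t}|\nabla^2\Psi|^2$, Duhamel's formula gives
\[
\dot\Gamma_2(t)=2\E[\nabla^2\Psi\cdot\nabla^2\dot\Psi](t,X_t)+\int_0^t\E\big[(\alpha\nabla\dot\Psi+\delta\nabla\Psi)\cdot\nabla U_s\big](s,X_s)\,ds .
\]
The function $\phi(s)=\E[\nabla\Psi\cdot\nabla U_s](s,X_s)$ is Lipschitz and $\phi(0)=0$. So the term containing $\delta$ equals $-\Delta(t)\phi(t)+\int_0^t\Delta\phi'$. It follows that
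\[
|\dot\Gamma_2(t)|\le C\big(|\Delta(t)|+\|\Delta\|_{L^1}\big).
\]
By Lemma \ref{reg} these formulas can be differentiated in $(\theta,\lambda)$, with bounds of the same form. The first claim now follows from (\ref{first}).

For the second claim, let $\Psi$ belong to the one-vertex tree with $\lambda=1$. The representation of Auffinger and Chen \cite{AC} reads
\[
\Psi(0,0)=\max_{|m|\le1}\E\Big[\Psi\Big(L,W_L+\int_0^L\alpha m\,dt\Big)-\frac12\int_0^L\alpha m^2dt\Big].
\]
The maximum is over processes adapted to a Brownian motion $W$, and it is attained at $m_t=\partial_x\Psi(t,X_t)$. Freezing this maximizer gives a lower bound that touches at the given $\alpha$. At interior points of the segment, therefore,
\[
\ddot\cF_0\ge\E\big[Y^2\cosh^{-2}X_L\big],\qquad Y=\int_0^L\delta m\,dt=\int_0^L\Delta\,\partial_x^2\Psi(t,X_t)\,dW_t .
\]

The drift of $X$ is bounded by $1$, and $\partial_x^2\Psi(t,X_t)$ is a bounded supermartingale. So $\E\partial_x^2\Psi(t,X_t)\ge\E\cosh^{-2}X_L\ge c$. Hence $\E Y^2\ge c\|\Delta\|_{L^2}^2$, while $\E Y^4\le C\|\Delta\|_{L^2}^4$ by Burkholder's inequality. The claim follows from
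\[
(\E Y^2)^2\le\E[Y^2\cosh^{-2}X_L]\,(\E Y^4)^{1/2}(\E\cosh^4X_L)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The minimizer}\label{mini}

For $0<\tau<L$ and $a\in C[0,1]$, let $\alpha_{\tau,a}$ equal $a(t/\tau)$ for $t<\tau$ and $1$ for $t\ge\tau$.

For $\beta>1$, Lopatto \cite[Theorem 1.1 and Lemma 2.6]{Lo} proved the following. The minimizer of $\cF_0$ is $\alpha_0=\alpha_{\tau_0,a_0}$, where $a_0$ is smooth and strictly increasing on $[0,1]$, $a_0(0)=0$ and $a_0(1)<1$. Moreover $\Gamma_1^0(t)=t/L$ on $[0,\tau_0]$. In Section \ref{appC} we deduce two further properties from his inequalities.

\begin{lemma}\label{pos}
We have $a_0'>0$ on $[0,1]$. At $\alpha_0$ we have $\Gamma_2^0(t)<1/L$ for $t>\tau_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
At $\alpha=\alpha_{\tau,a}$ define
\[
\Xi(\e,\tau,a)=\Big(\Gamma_2^\e(0)-b_\e,\ \ u\mapsto\Gamma_3^\e(\tau u)-2a(u)\Theta^\e(\tau u)\Big)\in\mathbb R\times C[0,1].
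\]
By (\ref{Gam}), $\Xi=0$ is equivalent to $\Gamma_1^\e=b_\e t$ on $[0,\tau]$. In particular $\Xi(0,\tau_0,a_0)=0$.

In the time $u=t/\tau$, equation (\ref{pde}) on $[0,\tau]$ becomes the same equation on $[0,1]$, with coefficient $a$ and parameters $\tau\lambda_i$. By Lemma \ref{reg}, $\Xi$ and $\cF^\e(\alpha_{\tau,a})$ are smooth in $(\e,\tau,a)$. By (\ref{ito}), $\Gamma_3^\e(\tau\,\cdot)$ and $\Theta^\e(\tau\,\cdot)$ are smooth even as maps into $C^1[0,1]$.

Consider the derivative of $\Xi$ in $(\tau,a)$ at $(0,\tau_0,a_0)$. By the last remark it differs by a compact operator from $(\hat\tau,\hat a)\mapsto(\hat\tau,-2\Theta^0\hat a)$, which is invertible because $\Theta^0>0$. So it is Fredholm of index zero. We show that it is injective.

Let $(\hat\tau,\hat a)$ be in its kernel. The second component of the linearized equation shows that $\hat a\in C^1$. It also shows that $\hat a(0)=0$, because $\Gamma_3(0)$ vanishes identically and $a_0(0)=0$. Put $(\tau^h,a^h)=(\tau_0,a_0)+h(\hat\tau,\hat a)$. By Lemma \ref{pos}, $\alpha^h=\alpha_{\tau^h,a^h}$ belongs to $\mathcal D$ for small $h$.

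Since $\Xi(0,\tau^h,a^h)=O(h^2)$, the difference $\Gamma_2^0(\alpha^h;t)-\Gamma_2^0(\alpha_0;t)$ is $O(h^2)$ for $t\le\min(\tau_0,\tau^h)$. It is $O(h)$ between $\tau_0$ and $\tau^h$. The function $\Delta^h(t)=\int_t^L(\alpha^h-\alpha_0)$ is $O(h)$ and vanishes beyond both points. Lemma \ref{convex} and (\ref{first}) give
\[
c\|\Delta^h\|_{L^2}^2\le\frac12\int_0^L\Delta^h\,\big[\Gamma_2^0(\alpha^h;t)-\Gamma_2^0(\alpha_0;t)\big]dt=O(|h|^3).
\]
Thus $\partial_h\Delta^h$ vanishes at $h=0$ for $t=\tau_0u<\tau_0$. Explicitly,
\[
\hat\tau\Big(\int_u^1a_0+ua_0(u)-1\Big)+\tau_0\int_u^1\hat a=0\qquad(0\le u<1).
\]
Letting $u\to1$ and using $a_0(1)<1$ gives $\hat\tau=0$. Then $\hat a=0$.

The implicit function theorem now gives a smooth solution $(\tau_\e,a_\e)$ of $\Xi=0$. The formula $a_\e(u)=\Gamma_3^\e(\tau_\e u)/2\Theta^\e(\tau_\e u)$ shows that $a_\e(0)=0$ and that $a_\e$ is smooth in $\e$ with values in $C^1$. For small $\e$ we therefore have $a_\e'>0$, $a_\e(1)<1$ and $\alpha_\e\in\mathcal D$.

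It remains to check that $\alpha_\e$ is a minimizer. For $t>\tau_\e$ we have $(\Gamma_2^\e)'=\Gamma_3^\e-2\Theta^\e$. At $\e=0$ and $t=\tau_0$ the right side equals $2\Theta^0(a_0(1)-1)<0$. So it is negative in a fixed neighbourhood of $\tau_0$ for all small $\e$. To the right of that neighbourhood, $\Gamma_2^\e<b_\e$ by Lemma \ref{pos} and continuity. Hence $\Gamma_1^\e\le b_\e t$ on $[\tau_\e,L]$.

By (\ref{first}), the derivative of $\cF^\e$ at $\alpha_\e$ towards any $\alpha\in\mathcal D$ is
\[
\frac12\int_{\tau_\e}^L(\alpha-1)(\Gamma_1^\e-b_\e t)\,dt\ge0 .
\]
By Lemma \ref{convex}, $\alpha_\e$ is the unique minimizer.
\end{proof}

\subsection{The upper bound}\label{upper}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
By (\ref{LB}) and Lemma \ref{bounds}(a), it suffices to find a hierarchical spin with $\mathsf P\simeq\cF^\e(\alpha_\e)$.

Take the cascade $\alpha$ with $k=\lceil z^{K+1}\rceil$, $t_i=i\tau_\e/k$ and $m_i=a_\e(i/k)$. Let $q^*=q^*(\alpha;\cdot)$. Since $\|\alpha-\alpha_\e\|_{L^1}\le L/k$,
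\begin{equation}\label{stat}
\cF^\e(\alpha)\simeq\cF^\e(\alpha_\e),\qquad c_2q_2^*(t_i)\simeq t_i\quad(0\le i\le k).
\end{equation}

Call a hierarchical spin \emph{odd} if it changes sign under an involution of the mark that preserves its law, fixes $\omega_0$ and acts separately on each $\omega_i$. For such a spin $\E[s\,|\,\omega_0]=0$. We show by induction on $j=0,\dots,K+1$ that there is an odd spin with
\begin{equation}\label{ind}
c_2q_2(t_i)=t_i\ \text{ for all }i,\qquad \|q_r-q_r^*\|_\infty\le C_r\e^j\ \text{ for all }r .
\end{equation}

For $j=0$, let $\omega_0$ be a uniform level in $\{1,\dots,k\}$. Reveal a symmetric sign at that level, and multiply it by $(t_k/c_2)^{1/2}$. This spin satisfies (\ref{ind}).

Now assume (\ref{ind}) for some $j\le K$, and put $\delta=\e^{j+1}$.

\emph{Cavity step.} Take independent copies $s_l$ of the spin. Include $D^*$ and the $\theta_l$ in the component $\omega_0$ of their joint mark. Let $V=\prod_{l\le D^*}(1+\theta_l\sigma s_l)$. Tilt the law of the mark by $Y=\ln\Av_\sigma V$, and put
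\[
\tilde s=\frac{\Av_\sigma\sigma V}{\Av_\sigma V}\in[-1,1].
\]
Reversing all the $s_l$ preserves $Y$ and reverses $\tilde s$, so $\tilde s$ is odd. Let $\tilde q_r$ be its multiple overlaps, and let $f$ be the indicator of a shape. By (R2), $\E\langle f\tilde q_r\rangle=\E\langle f\sigma^1\cdots\sigma^r\rangle_V$.

Each $y_{r'}$ enters $\cM_r$ with a factor $c_{r'}=O(\e)$. So (\ref{ind}) and (\ref{dom}) give
\[
|\cM_r(q;f)-\cM_r(q^*;f)|\le C\delta\,\E\langle f\rangle .
\]
Every shape has positive probability. Lemmas \ref{edge} and \ref{trees} therefore give
\begin{equation}\label{gain}
\|\tilde q_r-q_r^*\|_\infty\le C_r\delta\qquad(r\ge2).
\end{equation}

\emph{Change of levels.} We have gained a power of $\e$, but lost the exact value of $q_2$. The numbers
\[
\tilde t_i=c_2\tilde q_2(t_i)=c_2\,\E\big(\E[\tilde s\,|\,\omega_0,\dots,\omega_i]\big)^2
\]
are nondecreasing, with $\tilde t_0=0$. By (\ref{stat}) and (\ref{gain}), $\tilde t_i=t_i+O(\delta)$. Multiplying $\tilde s$ by a constant $1+O(\delta)$, we arrange $\tilde t_k=t_k$. This preserves (\ref{gain}) and keeps $|\tilde s|\le2$.

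Let $U$ be an independent uniform variable in $[0,1]$. Put $\phi(0)=0$ and $\phi(k)=k$. For $0<i<k$ put
\[
\phi(i)=\#\{1\le l\le k:\ (1-U)\tilde t_{l-1}+U\tilde t_l<t_i\}.
\]
The map $\phi$ is nondecreasing. If $\tilde t_{l-1}<t_i\le\tilde t_l$, then $\phi(i)\in\{l-1,l\}$ and $\E\tilde t_{\phi(i)}=t_i$. In particular $t_{\phi(i)}=t_i+O(\delta)$.

Define a new mark which reveals $(U,\omega_0)$ at level $0$ and $(\omega_1,\dots,\omega_{\phi(i)})$ at level $i$. With this mark $\tilde s$ is still odd. Its multiple overlaps at a shape $\mathbf t$ become $\E_U\tilde q_r(\phi\mathbf t)$, where $\phi\mathbf t$ has $t_{\phi(i)}$ in place of each $t_i$. The first condition in (\ref{ind}) now holds exactly.

The arrays $\mathbf t$ and $\phi\mathbf t$ differ by $O(\delta)$ and are compatible with a common branching pattern. By (\ref{gain}) and the Lipschitz property of $q_r^*$, the second condition holds with $j+1$. This completes the induction.

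For the spin obtained at $j=K+1$, Lemmas \ref{edge} and \ref{trees} give
\[
\mathsf P\simeq\cP(q)\simeq\cP(q^*)\simeq\cF^\e(\alpha)\simeq\cF^\e(\alpha_\e).\qedhere
\]
\end{proof}

\subsection{The coefficients}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Taylor's formula to $p^{\rm para}$ and to the smooth function $\cF^\e(\alpha_\e)$. The coefficients do not depend on $K$, because asymptotic expansions are unique.

The map $\Xi$ and the value $\cF^\e(\alpha_{\tau,a})$ involve $\beta$ only through the coefficients of the series $c_r$. So the argument of Section \ref{mini} applies with $\beta$ as a second parameter. It gives joint smoothness in $(\e,\beta)$ and locally uniform constants. The constants in the other sections are also locally uniform in $\beta$.

Finally, $p_N$ is convex in $\beta$. Hence $\partial_\beta p_N$ lies between its two difference quotients with step $\e^{K+1}$. The expansion of order $2K+1$, used at $\beta$ and $\beta\pm\e^{K+1}$, gives the statement about the derivative.
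\end{proof}

We write out the first terms. Let $q_{12\cdots r}$ be the function $Q_r$ of the one-vertex tree at $\alpha_0$, and let $\E\langle\cdot\rangle$ be the average over the SK shapes. Let $\chi=1$ for fixed connectivity and $\chi=0$ for fluctuating connectivity. The displacement of the minimizer does not contribute at first order. From (\ref{eff}), (\ref{Ldef}) and (\ref{bond}),
\begin{equation}
\begin{split}
p^{(1)}={}&-\frac{\beta^4\,\E J^4}{24}\,\E\langle1-4q_{12}^2+3q_{1234}^2\rangle\\
&+\chi\,\frac{\beta^4}4\,\E\langle q_{12}^2-4q_{12}q_{13}q_{23}+3q_{12}q_{34}q_{1234}\rangle .
\end{split}
\end{equation}
This is the replica prediction for $-\beta f_1$ in \cite{GD,PT}. For fixed connectivity those papers use $z+1$ neighbours with couplings $J/\sqrt z$, which adds the term $\frac{\beta^2}4\E\langle1-q_{12}^2\rangle$.

At second order the minimum of $\cF^\e$ has the coefficient $\cF_2(\alpha_0)+\frac12\frac d{d\e}\cF_1(\alpha_\e)|_{\e=0}$. For fluctuating connectivity this gives
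\begin{equation}
\begin{split}
p^{(2)}={}&\frac{\beta^6\,\E J^6}{180}\,\E\langle2-17q_{12}^2+30q_{1234}^2-15q_{123456}^2\rangle\\
&+(\E J^4)^2\Big(\frac{\beta^6}9\,\E\langle q_{12}^2\rangle+\frac{\beta^8}2\,\Psi_{44}\Big)
+\frac12\frac d{d\e}\cF_1(\alpha_\e)\Big|_{\e=0}.
\end{split}
\end{equation}
Here $\Psi_{44}$ is the coefficient of $\theta_{12}^4\theta_{23}^4$ in $\Psi(0,0)$ for the path on three vertices, at $\alpha_0$ and $\lambda_i=1$. The last term is the first contribution of the displacement of the Parisi function. It is determined by the invertible linear equation of Section \ref{mini}.

\section{Conclusions}

In zero field and at every fixed temperature $0<T<1$, the large connectivity expansion is valid to all orders on both random lattices. Marginal stability produces neither fractional powers nor logarithms. Up to errors smaller than any given power of $1/z$, a single Parisi function determines the free energy. The two lattices differ only through the factor $\Lambda$.

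We have not estimated the growth of the coefficients, so convergence and summability of the series are not settled here. Our constants depend on $\beta$, and the results say nothing about the exchange of the limits $z\to\infty$ and $T\to0$ discussed in \cite{PT}. The proof also uses the randomness of the lattice, and it does not apply to the expansion in the inverse dimension on hypercubic lattices.

\section{Appendix}

\subsection{Proof of Lemma \ref{reg}}\label{appA}

The argument is the same as in one dimension \cite{JT}. All derivatives of positive order of the terminal condition, in $x$, $\theta$ and $\lambda$, are bounded. Duhamel's formula gives a local solution, and the maximum principle for $\mathcal A\partial_i\Psi=0$ gives $|\partial_i\Psi|\le1$.

To bound $\nabla^{j+1}\Psi$, differentiate Duhamel's formula for $\nabla\Psi$ $j$ times, placing one derivative on the heat kernel. The highest derivative appears linearly, with a bounded coefficient and the integrable kernel $C(s-t)^{-1/2}$. Gronwall's inequality and induction on $j$ give global bounds. The same argument bounds the spatial derivatives of $P_{s,t}g$.

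A derivative $U$ of $\Psi$ or of $P_{s,t}g$ with respect to the parameters solves a linear equation $\mathcal AU=-F$. The source $F$ is a polynomial in spatial derivatives of functions that carry fewer parameter derivatives, and each of its terms contains at most one explicit factor $\delta(t)$. Thus $U$ is the propagated terminal condition plus $\int P_{s,u}F(u)\,du$, and the bounds follow by induction. The same equations for difference quotients justify the differentiations.

The backward and forward equations give the Lipschitz bounds in time. Finally, (\ref{ito}) is It\^o's formula, since $\mathcal A\Pi$ is affine in $\alpha(t)$. \qed

\subsection{Proof of Lemma \ref{bounds}}\label{appB}

Part (a) is the interpolation of \cite{FL,FLT,PaT}. Part (b) is the scheme of Aizenman, Sims and Starr \cite{ASS} with a reservoir of free half-edges, as in \cite{CP}. Here $z$ is fixed and constants may depend on it. We place the half-edges in a row of slots, in uniformly random order.

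\emph{(a)} Condition on the degrees, and let $H$ be their sum. Pair the first $2m$ slots consecutively. Give each of the last $n$ slots an independent factor $1+\theta\sigma_is(a)$, where $i$ is its site. Let $A(m,n)$ be the expected logarithm of the product of all the factors, averaged over $\sigma$ and over $a$ drawn from $G$.

Let $R_r$ be the multiple overlap of the Ising variables on the unused slots, and suppose that there are at least $W=\lfloor\sqrt N\rfloor$ of these. With $\langle\cdot\rangle$ the Gibbs average of this model, expansion of the logarithm gives
\begin{align*}
A(m+1,n)-A(m,n)&=-\sum_r\frac{\E\theta^r}r\,\E\langle R_r^2\rangle+O(1/W),\\
A(m,n+1)-A(m,n)&=-\sum_r\frac{\E\theta^r}r\,\E\langle R_rq_r\rangle .
\end{align*}
By (R2), $\mathsf B=-\sum_r(\E\theta^r/r)\E\langle q_r^2\rangle$ with the same average. Since $(R_r-q_r)^2\ge0$,
\[
A(m+1,n)\le2A(m,n+1)-A(m,n)-\mathsf B+O(1/W).
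\]

Let $\bar A(m,n)$ be the average of $A(m,n+j)$ over $0\le j<W$. The increments of $A$ are bounded, so the second difference of $\bar A$ in $n$ is $O(1/W)$. Therefore
\[
\bar A(m+1,n)\le\bar A(m,n+2)-\mathsf B+O(1/W).
\]
Iterate from $m=\lfloor H/2\rfloor-2W$ and $n=0$ down to $m=0$, and average over the degrees. By (R1) and (R3), the mean of $A(0,H)$ is $N\mathsf S$. We obtain $N\varphi_N\le N\mathsf P+O(\sqrt N)$.

\emph{(b)} Put $W=\lfloor N^{0.8}\rfloor$ and $\gamma=N^{1/3}$. Consider $n$ sites, with $N^{0.9}\le n\le N$. Leave the last $\ell$ slots free, where $\ell$ is of order $W$, and pair the others consecutively. We ignore the events that there are too few half-edges or that a degree exceeds $W/2$, whose probability is smaller than any power of $N$.

Add a centred Gaussian Hamiltonian with covariance $\gamma^2\sum_{p\ge1}4^{-p}x_p^2R_2^p$, where $R_2$ is the overlap on the free slots and $x_p\in[1,2]$. Let $A(n,\ell)$ be the analogue of $n\varphi_n$ for this model, so that $A(n,\ell)=n\varphi_n+o(N)$. The Gibbs law of the free spins defines a system on $\{\pm1\}^\ell$, with $s$ a uniformly chosen coordinate.

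Changing one free slot changes the covariance by $O(\gamma^2/W)=o(1)$. By Gaussian interpolation, it changes the expected logarithm by no more than that. Hence exchanging two slots, or changing $\ell$ by one, has a bounded effect. Pairing two free slots gives
\[
A(n,\ell-2)-A(n,\ell)=\mathsf B+o(1).
\]

Let $A_d(n+1,\cdot)$ be $A(n+1,\cdot)$ conditioned on the last site having degree $d$. Attach a new site to $d$ free slots. This produces the model $(n+1,\ell-d)$, conditioned on all half-edges of the new site being paired with old ones. That event has probability $1-O(d^2W/n)$. Any two placements of these $d$ half-edges differ by at most $d$ exchanges, so the conditioning changes the mean by $O(d^3W/n)$. Therefore
\[
\E A_D(n+1,\ell-D)-A(n,\ell)=\mathsf S+o(1).
\]

Let a bar denote the average over $W\le\ell<2W$. For any $B$ with bounded increments,
\[
\overline{B(\ell-d)}-\overline{B(\ell)}=\frac dW\big[B(W)-B(2W)\big]+O(d^2/W).
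\]
Apply this to $A(n,\cdot)$ and to $A_d(n+1,\cdot)=A(n,\cdot)+O(d+1)$. Since $\E D=z$, the boundary terms cancel in $\mathsf S-\frac z2\mathsf B$, and
\[
\overline{\mathsf P}=\overline{A(n+1,\ell)}-\overline{A(n,\ell)}+o(1).
\]
Summing over $n$ shows that $\varphi_N$ is the average of $\mathsf P$ over $(n,\ell)$, up to $o(1)$, uniformly in $x$.

The logarithm of the perturbed partition function has fluctuations $O(\sqrt N+\gamma)=o(\gamma^2)$, uniformly over $x_p\in[0,3]$. This follows from Gaussian concentration, Azuma's inequality for the order of the slots and the couplings, and the Efron--Stein inequality for the degrees.

Under this condition, \cite[Section 3.2]{Pa} shows that the left side of (\ref{GG}) tends to zero on average over independent uniform $x_p\in[1,2]$. The bound there involves $f$ only through $\|f\|_\infty$; see also \cite[eq.~(3.8)]{Pa2}. It is uniform in $(n,\ell)$. Since $\mathsf P$ is bounded, Markov's inequality lets us choose $(n,\ell,x)$ for each $N$ so that (\ref{GG}) holds and $\mathsf P\le\varphi_N+o(1)$. Passing to a subsequence proves (b). \qed

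\subsection{Proof of Lemma \ref{pos}}\label{appC}

The inequalities and the covariance identity used here are due to Lopatto \cite{Lo}, who applies them to exclude gaps in the support. The deduction of a positive density follows his treatment of the model in a field \cite{Lo2}.

Let $u$ be the solution $\Psi$ for the one-vertex tree at $\alpha_0$, with $\lambda=1$. Fix $t>0$, put $m=\alpha_0(t)$, and write the density of $X_t$ as $e^{mu-v}$. Primes now denote derivatives in $x$. Put
\[
\zeta=-\frac{u'''}{2u''},\qquad y=mu'',\qquad n=\zeta'-y,\qquad h=\zeta^2+y-2n .
\]
By \cite[Propositions 3.1 and 4.1]{Lo}, the functions $\zeta$, $n$ and $h'$ are bounded, and for $x\ge0$
\begin{equation}\label{shape}
n\ge0,\qquad\zeta\ge mu',\qquad h'\ge0,\qquad v''\ge1/t,\qquad v'''\le0 .
\end{equation}

On $[0,\tau_0)$ we have $\Gamma_3=2\alpha_0\Theta$. Differentiating with It\^o's formula gives
\[
2\Theta\,\frac{d\alpha_0}{dt}=I:=\E\big[(u'''')^2-12mu''(u''')^2+6m^2(u'')^4\big](t,X_t).
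\]

Let $0<t<\tau_0$. A bar now denotes the average with weight proportional to $(u'')^2e^{mu-v}$. The logarithmic derivative of this weight is $-\rho-3\zeta$, where $\rho=v'+\zeta-mu'$. Put
\[
\phi=2\zeta^2-y,\qquad\kappa=\rho^2-v''+\zeta^2+y,\qquad\psi=\zeta\rho+\zeta^2-n .
\]
By (\ref{shape}) the weight has Gaussian decay and $\rho$ grows at most linearly. Integration by parts gives
\[
\overline{g\psi}=\overline{\zeta g'-g\phi}\quad(g=1,h),\qquad
\overline{\phi\kappa}=\overline{\phi''-6\zeta\phi'+(10\zeta^2-2\zeta')\phi}.
\]
The relation $\Gamma_3=2m\Theta$ says that $\overline\phi=0$. Hence $\overline\psi=0$ as well.

Substituting $\zeta'=y+n$, $y'=-2\zeta y$ and $h'=2\zeta n-2n'$, we find
\[
\overline{\phi\kappa}+2\overline{h\psi}
=\overline{16\zeta^4-64\zeta^2y+10y^2+8yn-16\zeta^2n+4n^2}=I/\Gamma_2 .
\]
The functions $\phi,\kappa,h,\psi$ are even. For $x\ge0$, (\ref{shape}) gives $h'\ge0$ and
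\begin{gather*}
\phi'=\zeta(6y+4n)\ge6m^2u'u'',\qquad \kappa'=2\rho\rho'-v'''+2\zeta n\ge2x/t^2,\\
\psi'=(\zeta\rho)'+2\zeta y+\zeta n+h'/2\ge0 .
\end{gather*}
Nondecreasing functions of $|x|$ have nonnegative covariance. Therefore
\[
I\ge3m^2t^{-2}\,\Gamma_2\,\big(\overline{u'^2x^2}-\overline{u'^2}\;\overline{x^2}\big).
\]
The right side is positive and has a positive limit as $t\uparrow\tau_0$.

At $t=0$ we have $I=u''''(0,0)^2$. Suppose that this vanishes, so that $\zeta(0)=\zeta'(0)=0$. Letting $t\downarrow0$ in (\ref{shape}) gives $0\le2\zeta'\le\zeta^2$ for $x\ge0$, and so $\zeta\equiv0$. Then $u''(0,\cdot)$ is a positive constant, which contradicts $|u'|\le1$. Thus $a_0'>0$ on $[0,1]$.

For $t\ge\tau_0$ we have $m=1$ and $u=\ln\cosh x-t/2$, and $e^{-v}$ solves the heat equation. Let $g$ be the convolution of $\cosh^{-3}$ with $e^{-v(\tau_0,\cdot)}$. Then
\[
\Gamma_2(t)=e^{-t/2}\,\E g(W_{t-\tau_0}),
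\]
where $W$ is a standard Brownian motion. By (\ref{shape}), $g$ is a convolution of even log-concave functions, so it is largest at $0$. Hence $\Gamma_2(t)\le e^{-(t-\tau_0)/2}\,\Gamma_2(\tau_0)<1/L$ for $t>\tau_0$. \qed

\end{document}
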